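# A Short Proof of the Hansen–Abdoulahi Bounds for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite stochastic shortest path problems with positive action costs, Hansen and Abdoulahi (2015) gave a convergence test for value iteration on lower-bound functions. If the Bellman residual is below the smallest action cost, then a greedy policy is proper and its cost has an explicit upper bound. We give a short proof of this theorem, with the same hypotheses and the same bound. Each of the two conclusions is obtained by examining a single state: a state of least value for properness, and a state with the least ratio of estimated to true cost for the bound. The only background needed is that the cost-to-go function of a proper policy is finite and satisfies its defining linear equation.

## Introduction

A stochastic shortest path (SSP) problem asks for a policy that reaches a goal at least expected cost. Value iteration, and the heuristic search algorithms built on it, approach the optimal cost only in the limit. To stop them with a guarantee, one must know that the current policy reaches the goal and how much it can cost.

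For finite problems with positive action costs and a lower-bound cost-to-go function, Hansen and Abdoulahi (2015, Theorem 1) answer both questions using the Bellman residual. Their proof of properness passes to the average-cost criterion and uses the limiting behavior of value iteration. Their proof of the bound starts from an inequality of Bertsekas (2005) that involves the expected number of stages to the goal. It bounds stages by cost and cost by stages, and takes the fixed point of this recursion. Hansen (2011) gives related bounds for monotone upper-bound functions.

Another route to bounds of this kind is to sum a one-step inequality along trajectories and pass to the limit. This is the method of relaxed dynamic programming for deterministic systems (Grüne and Rantzer 2008). Hansson and Wahlberg (2026) use a stochastic drift argument to prove properness of rollout policies under positive costs. They obtain the same multiplicative factor as Hansen and Abdoulahi, with a bound on the one-step loss of the chosen action in place of the residual. Tarbouriech et al. (2021) state a similar bound for optimistic value iteration when the precision is at most half the smallest cost.

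In this paper, we prove the theorem without following the process beyond one transition. The proof uses no average costs, no bounds on the number of stages, no telescoping sums and no iteration to a fixed point. Its devices are classical. The first part is a discrete minimum principle, of the kind behind the average-cost bounds of Odoni (1969). The second uses an extremal ratio, as in the eigenvalue bounds of Collatz (1942) and Wielandt (1950). Our contribution is to observe that, with the right ratio, these devices give the exact bound in a few lines.[^1]

We first fix notation and review the earlier bounds. We then give the proof, and finish with its consequences for heuristic search, non-uniform costs and Gauss-Seidel updates.

[^1]: Hansen and Abdoulahi (2016) and Hansen (2017) develop the bounds further. We did not have access to the full texts of these two papers, so our comparisons do not cover their proofs.

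## SSP problems and value iteration

An SSP problem consists of:

- a finite, non-empty set $S$ of non-goal states, and a set $G$ of absorbing, cost-free goal states;
- a finite, non-empty set of actions $A(i)$ for each $i\in S$;
- probabilities $P^a_{ij}$ of moving from $i$ to $j$ under action $a$; and
- costs $g^a_i$ for $i\in S$ and $a\in A(i)$.

Throughout, these costs are positive, and $\underline g>0$ is the smallest of them.

A policy $\mu$ chooses an action $\mu(i)$ at each $i\in S$. It is *proper* if, under $\mu$, a goal can be reached with positive probability from every state. As usual, we assume that some policy is proper. Let $J_\mu(i)$ be the expected total cost of $\mu$ from $i$, and let $J^*(i)=\min_\mu J_\mu(i)$. When the policy is clear, we write $g_i$ for $g_i^{\mu(i)}$ and $P_{ij}$ for $P_{ij}^{\mu(i)}$.

We need one basic fact, which is also part of the setup of Hansen and Abdoulahi. If $\mu$ is proper, then $0<J_\mu(i)<\infty$ and

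$$J_\mu(i)=g_i+\sum_{j\in S}P_{ij}J_\mu(j),\qquad i\in S. \tag{1}$$

Indeed, for some $\delta>0$, a goal is reached within $|S|$ stages with probability at least $\delta$ from every state. The expected number of stages is therefore at most $|S|/\delta$, so the goal is reached with probability 1 and $J_\mu$ is finite. Conditioning on the first transition gives (1).

### Value iteration

Value iteration turns a function $J_{k-1}:S\to\mathbb R$ into

$$J_k(i)=\min_{a\in A(i)}\Big\{g^a_i+\sum_{j\in S}P^a_{ij}J_{k-1}(j)\Big\},\qquad i\in S. \tag{2}$$

A *greedy policy* $\mu^k$ selects a minimizing action at each state. The *Bellman residual* is

$$\overline c_k=\max_{i\in S}\,\{J_k(i)-J_{k-1}(i)\}. \tag{3}$$

### Error bounds

A *lower-bound function* is a real-valued function $J$ with $J\le J^*$. It may take negative values. The standing assumption of Hansen and Abdoulahi is that $J_{k-1}$ and $J_k$ are both lower-bound functions. Their starting point is the following bound for a proper greedy policy (Bertsekas 2005, p. 413):

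$$J_{\mu^k}(i)\le J_k(i)+(N_k(i)-1)\,\overline c_k, \tag{4}$$

where $N_k(i)$ is the expected number of stages to a goal under $\mu^k$. We will use neither (4) nor $N_k$.

## A short proof of the test and bounds

**Theorem 1** (Hansen and Abdoulahi 2015). *In a finite SSP problem with positive action costs, let $J_{k-1}$ be a lower-bound function, let $J_k$ be given by (2), and let $\mu^k$ be greedy with respect to $J_{k-1}$. If $\overline c_k<\underline g$, then:*

1. *the policy $\mu^k$ is proper, and*
2. *for every $i\in S$,*

$$J^*(i)\le J_{\mu^k}(i)\le\frac{(J_k(i)-\overline c_k)\,\underline g}{\underline g-\overline c_k}. \tag{5}$$

*Proof.* Write $\mu=\mu^k$ and $c=\overline c_k$. Because $\mu$ is greedy,

$$J_k(i)=g_i+\sum_{j\in S}P_{ij}J_{k-1}(j),\qquad i\in S. \tag{6}$$

1\. Suppose there are states from which $\mu$ cannot reach a goal, and let $i$ minimize $J_{k-1}$ among them. Every successor of $i$ is again such a state, so (6) gives $J_k(i)\ge g_i+J_{k-1}(i)$. Hence $c\ge g_i\ge\underline g$, a contradiction.

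2\. Let $\theta$ be the minimum of $(J_k(j)-c)/J_\mu(j)$ over $j\in S$, and let $i$ attain it. By the definitions of $\theta$ and $c$, and since $J_{k-1}\le J^*\le J_\mu$,

$$\theta J_\mu\;\le\;J_k-c\;\le\;J_{k-1}\;\le\;J_\mu. \tag{7}$$

In particular, $\theta\le1$. Substituting $J_{k-1}\ge\theta J_\mu$ in (6), and then using (1), we get

$$c+\theta J_\mu(i)\;=\;J_k(i)\;\ge\;g_i+\theta\,\big(J_\mu(i)-g_i\big). \tag{8}$$

Thus $c\ge(1-\theta)g_i\ge(1-\theta)\underline g$, that is, $\theta\ge(\underline g-c)/\underline g>0$. The first inequality of (7) now gives (5). □

The proof works because the unknown cost $J_\mu(i)$ cancels in (8). What remains says that a relative error of $1-\theta$ forces a residual of at least $(1-\theta)\underline g$ at the state where that error is largest.

The shortest alternative we know is an adaptation of the summation method described in the introduction. One first shows that $c\ge0$. One then checks that $V=J_k-c$ satisfies $(1-c/\underline g)\,g\le V-PV$, where $g$ and $P$ are the cost vector and transition matrix of $\mu$ on $S$. Summing over $n$ stages shows that $\sum_t P^tg$ converges. This implies $P^nV\to0$, and letting $n\to\infty$ gives the bound. In the proof above, the sign of $c$ needs no separate argument, and one cancellation replaces the summation and the limit. Summation has the advantage of extending to bounded functions on infinite state spaces, where our minima need not be attained.

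The lower-bound hypothesis is used only to get $\theta\le1$. It must be imposed on $J_{k-1}$, as it is in the standing assumption of Hansen and Abdoulahi, and not just on $J_k$. For example, let two states lead directly to the goal at costs 1 and 2, and let $J_{k-1}=(2,3)$. Then $J_k=J^*=(1,2)$ and $\overline c_k=-1$, but the right side of (5) is $3/2$ at the second state.

## Heuristic search

A heuristic search algorithm maintains a policy on only part of the state space. Call a non-empty set $R\subseteq S$ *closed* under $\mu$ if $\mu$ is defined on $R$ and every transition from $R$ under $\mu$ leads into $R\cup G$. For instance, $R$ may be the set of non-goal states reachable from the start state under a fully expanded policy.

Suppose that $R$ is closed under $\mu$, and that (6) and $J_{k-1}\le J^*$ hold on $R$. The proof of Theorem 1 looks only at the actions of $\mu$ and their successors, so it applies word for word with $R$ in place of $S$. The residual may be computed over $R$ alone, and $\underline g$ may be replaced by $\min_{i\in R}g_i$. If the residual is below this cost, then $\mu$ reaches a goal with probability 1 from every state of $R$, and (5) holds on $R$. This gives the form of the test that Hansen and Abdoulahi suggest for partial policies.

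## Extensions

The smallest cost enters the proof of the bound only when $g_i$ is replaced by $\underline g$ after (8). We can avoid this loss by comparing the residual at each state with the cost at that state. The result is a stochastic form of the relaxed dynamic programming inequality (Grüne and Rantzer 2008), followed by one update. It needs neither a greedy policy nor a lower-bound function.

**Theorem 2.** *In a finite SSP problem with positive action costs, let $\mu$ be any policy, let $J:S\to\mathbb R$ be any function, and put $J'(i)=g_i+\sum_{j\in S}P_{ij}J(j)$. If $\rho<1$ and $J'(i)-J(i)\le\rho g_i$ for all $i\in S$, then $\mu$ is proper and*

$$J_\mu(i)\le\frac{J'(i)-\rho g_i}{1-\rho},\qquad i\in S. \tag{9}$$

*Proof.* If some states cannot reach a goal, then one that minimizes $J$ among them satisfies $J'(i)-J(i)\ge g_i>\rho g_i$, a contradiction. So $\mu$ is proper.

Let $\theta$ be the minimum of $(J'(j)-\rho g_j)/J_\mu(j)$ over $j\in S$, attained at $i$. Then $J\ge\theta J_\mu$, and (1) gives

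$$\rho g_i+\theta J_\mu(i)=J'(i)\ge g_i+\theta\,\big(J_\mu(i)-g_i\big).$$

Hence $\theta\ge1-\rho$, which is (9). □

Under the hypotheses of Theorem 1, its proof shows that $\overline c_k\ge0$. We may then take $\mu=\mu^k$, $J=J_{k-1}$ and $\rho=\overline c_k/\underline g$ in Theorem 2. Since $\rho g_i\ge\overline c_k$, the resulting bound is at least as tight as (5).

A smaller $\rho$ is often available. Consider two states with costs 1 and 100. Each has a single action, which reaches the goal with probability $1/2$ and otherwise stays in place. Starting from $J_0=0$, the residual at state $i$ in iteration $k$ is $2^{1-k}g_i$. Theorem 1 first applies at $k=8$. Theorem 2 applies at $k=2$, with $\rho=1/2$, and gives the exact costs $2g_i$.

Hansen and Abdoulahi also remark that their bounds hold for Gauss-Seidel updates, in which (2) uses $J_k(j)$ instead of $J_{k-1}(j)$ whenever it has already been computed. To verify this, let $\mu$ consist of the actions chosen during the sweep, and suppose $0\le\overline c_k<\underline g$. Each value read for a state $j$ is at least $J(j):=J_k(j)-\overline c_k$. Therefore $J'\le J_k=J+\overline c_k$. Theorem 2 with $\rho=\overline c_k/\underline g$ shows that $\mu$ is proper and satisfies (5).

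## Conclusion

For finite SSP problems with positive action costs, both parts of the Hansen–Abdoulahi theorem follow from the update equation at one well-chosen state. A state of least value shows that a residual below the smallest cost rules out an improper greedy policy. A state of least ratio shows that the residual limits the relative error, which is their bound. The same two steps cover closed partial policies and residuals measured against the cost at each state.
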